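# The Leverage Effect Puzzle: A Short Proof of the Bias Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aït-Sahalia, Fan and Li showed, in the stationary Heston model, how discretization, smoothing and estimation error shrink the correlation between returns and changes in realized volatility. Their proof computes cross-moments of the variance process up to order four. We obtain the same expansion, under the same sampling conditions and with the same remainder, from Itô's formula and the Itô isometry. The remainder is additive for every value of the leverage parameter, and multiplicative when that parameter is nonzero. The argument extends to truncated realized volatility under independent compound Poisson jumps, and to the pre-averaging and two-scale estimators under independent i.i.d. noise with bounded kurtosis. In the noisy case it shows that the original expansions need one more factor, which comes from the noise in the return itself.

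Key Words: Correlation, Heston model, Itô isometry, leverage effect, market microstructure noise, realized volatility.

JEL Classification: G12, C22, C14

# 1 Introduction

Asset prices and their volatilities tend to move in opposite directions, yet daily returns are almost uncorrelated with daily changes in high frequency volatility estimates. Aït-Sahalia, Fan and Li (2013), henceforth AFL, named this the leverage effect puzzle and explained it within the model of Heston (1993).<sup>1</sup> Their central result, Theorem 3, writes the correlation based on realized volatility (RV) as the product of three terms: the correlation based on spot volatility, a smoothing factor, and a shrinkage factor due to estimation error.

AFL's proof is the only one we know of. It conditions on the volatility path, expands products of squared returns, and reduces each term to cross-moments of the variance process at up to four dates. The computation is long, and several of its steps are reported without details.

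Why should so much work be needed? The volatility change is measured over a horizon that is long compared with one day, and the shrinkage factor is a second order effect. The Cauchy–Schwarz bound on the covariance between the estimation error and the volatility change is larger than this effect. A bound on the size of the error, such as those of Azencott et al. (2017), is therefore not enough. One has to show that the error is nearly orthogonal to both the volatility change and the return.

Our observation is that this orthogonality follows from one elementary estimate. Up to a negligible drift term, the error of RV is $2\int Y\,dM$, where $M$ is the martingale part of the log-price and $Y$ is the return since the last observation. Because the variance $\nu$ has a linear drift, the Itô isometry expresses the covariance of this error with the variance at any date, and with the return, through the single quantity $E[Y_s\nu_s]$. That quantity is of the order of the sampling interval. No cross-moment of order three or four has to be evaluated.

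The ingredients have a history. The Itô representation of the error underlies the limit theory of Jacod and Protter (1998). Barndorff-Nielsen and Shephard (2002) obtained the second order properties of RV without leverage. The closest work is Meddahi (2002), who allows for drift and leverage and computes the mean and variance of the error, and its correlation with integrated volatility, in eigenfunction models. We use the same representation, but bound the covariances instead of computing them. Closed-form covariances between returns and integrated volatility in the Heston model appear in Bollerslev and Zhou (2006), and recently in Gullipalli et al. (2026), who also cancel the drift by a symmetry in time. Our treatment of noise uses the quadratic form representation of Andersen et al. (2011), and the variance constants we rederive are those of Zhang et al. (2005) and Jacod et al. (2009).

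Our results are as follows. We prove AFL's Theorems 1 to 3 from first principles. The proof of Theorem 3, with everything it uses, occupies Sections A and B.1 to B.3. The same lemma then yields their expansions with independent jumps and with independent noise. The expansions with noise hold as AFL state them if the return is computed from efficient prices. For the observed return, which is the one in their statements, a further factor is required. It is numerically small, but larger in order than the stated remainder.

Section 2 sets out the model and the estimators. Section 3 states the bias formulas, Section 4 adds jumps, and Section 5 concludes. All proofs are in the appendix.

<sup>1</sup> Theorem and equation numbers of AFL, and our comments on their statements, refer to the version dated April 11, 2012. We have not compared it with the journal text.

# 2 Data Generating Process and Estimators

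## 2.1 Stochastic Volatility Model

The log-price $X$ and its spot variance $\nu$ satisfy

$$dX_t=b_t\,dt+dM_t,\qquad b_t=\mu-\nu_t/2,\qquad dM_t=\nu_t^{1/2}dB_t, \tag{1}$$

$$d\nu_t=\kappa(\alpha-\nu_t)\,dt+\gamma\nu_t^{1/2}dW_t, \tag{2}$$

where the Brownian motions $B$ and $W$ have correlation $\rho$, the constants $\kappa,\alpha,\gamma$ are positive, and $2\kappa\alpha>\gamma^2$. The variance starts from its invariant Gamma law. It therefore has moments of all orders, with

$$E\nu_t=\alpha,\qquad \operatorname{Var}(\nu_t)=\frac{\alpha\gamma^2}{2\kappa},\qquad \beta:=E\nu_t^2=\frac{\alpha(2\alpha\kappa+\gamma^2)}{2\kappa}.$$

We call an interval of length $\Delta$ a day, and write $V_{t,\Delta}=\int_{t-\Delta}^t\nu_s\,ds$. For $t\ge\Delta$, an integer $m\ge1$ and the horizon $h=m\Delta$, set

$$R=X_{t+h}-X_t,\qquad S=\nu_{t+h}-\nu_t,\qquad D=V_{t+h,\Delta}-V_{t,\Delta}.$$

For an estimator $\hat V$ of $V$, we put $\hat D=\hat V_{t+h,\Delta}-\hat V_{t,\Delta}$, with the same superscript as $\hat V$.

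## 2.2 Volatility Estimators and Sampling

The day ending at $t$ is sampled at $s_i=t-\Delta+i\delta$, for $0\le i\le n$ and $\delta=\Delta/n$. With $x_i=X_{s_i}-X_{s_{i-1}}$, realized volatility is

$$\hat V^{\rm RV}_{t,\Delta}=\sum_{i=1}^n x_i^2. \tag{3}$$

Under market microstructure noise we observe $Z_{s_i}=X_{s_i}+\epsilon_{s_i}$, with returns $z_i=Z_{s_i}-Z_{s_{i-1}}$. We take AFL's white noise assumption in the following form: the $\epsilon$'s are i.i.d. and independent of $(\nu_0,B,W)$, with mean zero, variance $\sigma_\epsilon^2$ and $E\epsilon^4=O(\sigma_\epsilon^4)$.

Fix $\theta>0$, and let $g(v)=v\wedge(1-v)$ on $[0,1]$ and $g=0$ elsewhere. With $k=\lfloor\theta n^{1/2}\rfloor$ and $L=\lfloor\theta n^{2/3}\rfloor$, the pre-averaging and two-scale estimators are<sup>2</sup>

$$\hat V^{\rm PAV}_{t,\Delta}=\frac{12}{\theta\sqrt n}\sum_{l=0}^{n-k+1}\Big(\sum_{i=1}^n g\Big(\frac{i-l}{k}\Big)z_i\Big)^2-\frac{6}{\theta^2n}\sum_{i=1}^n z_i^2, \tag{4}$$

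$$\hat V^{\rm TSRV}_{t,\Delta}=\frac1L\sum_{l=0}^{n-L}(Z_{s_{l+L}}-Z_{s_l})^2-\frac{n-L+1}{nL}\sum_{i=1}^n z_i^2. \tag{5}$$

<sup>2</sup> These are the definitions of Jacod et al. (2009) and Zhang et al. (2005). For even $k$, (4) is AFL's equation (8). For odd $k$, the weights on prices in that equation do not sum to zero, and (4) is the form to use. In AFL's equation (61), $\bar n$ should read $(n-L+1)/L$.

# 3 Biases in Estimation of the Leverage Effect

Throughout, we write

$$\phi(s)=\frac{1-e^{-\kappa s}}{\kappa},\qquad \rho_m=\operatorname{Corr}(S,R),\qquad F_m=\frac{2m-1}{2\sqrt{m^2-m/3}}.$$

## 3.1 Spot Volatility: Discretization Bias

**Theorem 1.** *For every $h>0$,*

$$\operatorname{Corr}(S,R)=\frac{\rho\sqrt{\phi(h)}}{\sqrt{(h-\phi(h))\big(\frac{\gamma^2}{4\kappa^2}-\frac{\gamma\rho}{\kappa}\big)+h}}. \tag{6}$$

**Proposition 1.** *As $h\to0$,*

$$\rho_m=\rho-\frac{\rho(\gamma^2-4\gamma\kappa\rho+4\kappa^2)}{16\kappa}\,h+O(h^2). \tag{7}$$

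## 3.2 Integrated Volatility: Smoothing Bias

**Theorem 2.** *For every $\Delta>0$ and $m\ge1$,*

$$\operatorname{Corr}(D,R)=A_2/(B_2C_2), \tag{8}$$

*where $B_2$ and $C_2$ are positive and*

$$\begin{aligned}
A_2&=4\kappa\rho\big[\kappa\Delta-e^{-\kappa h}(e^{\kappa\Delta}-1)\big]-\gamma B_2^2/4,\\
B_2^2&=4\big[2\kappa\Delta-2+2e^{-\kappa\Delta}-e^{-\kappa(h+\Delta)}(e^{\kappa\Delta}-1)^2\big],\\
C_2^2&=(\gamma^2-4\gamma\kappa\rho)(\kappa h+e^{-\kappa h}-1)+4\kappa^3h.
\end{aligned}$$

These are AFL's constants with the terms regrouped.

**Proposition 2.** *As $h\to0$, uniformly in $m\ge1$,*

$$\operatorname{Corr}(D,R)=\rho_mF_m+O(\Delta). \tag{9}$$

## 3.3 Realized Volatility: Shrinkage Bias

From here on, limits are taken as $\Delta\to0$. The following is the main theorem.

**Theorem 3.** *Suppose that $n\Delta\to C$ and $m^2\Delta\to C_m$, with $C,C_m\in(0,\infty)$. Then*

$$\operatorname{Corr}(\hat D^{\rm RV},R)=\rho_mF_m\left(1+\frac{12\alpha\kappa+6\gamma^2}{(3\gamma^2m-\gamma^2)\kappa C-\frac32\gamma^2\kappa^2CC_m}\right)^{-1/2}+o(m\Delta). \tag{10}$$

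*If $\rho\ne0$, the remainder can equivalently be written as a factor $1+o(m\Delta)$.*

AFL, whose interest is in $\rho<0$, use the multiplicative form. At $\rho=0$ that form would make the correlation exactly zero, which is false (see the end of Section B.3). Thus (10) contains their statement in every case in which it holds.

All the remaining results have the same shape. Let $d_m=6m-2-3\kappa C_m$ and

$$\Lambda_m(\tau)=\rho_mF_m\Big(1+\frac{12\tau}{\alpha\gamma^2d_m}\Big)^{-1/2}. \tag{11}$$

Here $\tau\Delta^3$ will be the asymptotic variance of the estimation error on one day. The main term of (10) is $\Lambda_m(2\beta/C)$.

## 3.4 Noise-Robust Estimators: Shrinkage Bias with Noisy Prices

**Theorem 4.** *Let the noise be as in Section 2.2, with $\sigma_\epsilon^2/\Delta\to C_\epsilon$ and $m^2\Delta\to C_m$. Consider either*

*(a) PAV, with $n^{1/2}\Delta\to C_{\rm PAV}$ and $\displaystyle\tau=\frac1{C_{\rm PAV}}\Big(\frac{151}{140}\theta\beta+\frac{12\alpha C_\epsilon}{\theta}+\frac{96C_\epsilon^2}{\theta^3}\Big)$; or*

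*(b) TSRV, with $n^{1/3}\Delta\to C_{\rm TSRV}$ and $\displaystyle\tau=\frac1{C_{\rm TSRV}}\Big(\frac43\theta\beta+\frac{8C_\epsilon^2}{\theta^2}\Big)$,*

*where all the limits lie in $(0,\infty)$. Then*

$$\operatorname{Corr}(\hat D,R)=\Lambda_m(\tau)+o(m\Delta), \tag{12}$$

$$\operatorname{Corr}(\hat D,Z_{t+h}-Z_t)=\Lambda_m(\tau)\Big(1+\frac{2C_\epsilon}{\alpha m}\Big)^{-1/2}+o(m\Delta). \tag{13}$$

The ratio $12\tau/(\alpha\gamma^2d_m)$ equals, term by term, $A_4+B_4+C_4$ in AFL's Theorem 4 in case (a), and $B_6+A_6$ in their Theorem 6 in case (b). Those theorems state (13) without its last factor. Since $1/m\sim m\Delta/C_m$, that factor cannot be absorbed in the remainder when $\rho\neq0$. The correction has little practical weight: in AFL's simulation design $C_\epsilon/\alpha=6.3\times10^{-4}$.

# 4 The Effect of Jumps

Let $\tilde X$ be the sum of $X$ and an independent compound Poisson process with intensity $\lambda$, whose jumps have mean zero and variance $\sigma_J^2$. Let $\tilde x_i$ be the returns of $\tilde X$, observed without noise. For $a>0$, the truncated estimator is

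$$\hat V^{\rm TR}_{t,\Delta}=\sum_{i=1}^n\tilde x_i^2\,1_{\{|\tilde x_i|\le a\delta^\varpi\}}.$$

As in AFL's equation (73), the benchmark $\rho_m$ refers to the continuous part $X$.

**Theorem 5.** *Under the conditions of Theorem 3, and for $5/16<\varpi<1/2$,*

$$\operatorname{Corr}(\hat D^{\rm TR},\tilde X_{t+h}-\tilde X_t)=\Lambda_m(2\beta/C)\left(\frac{\alpha+\big(\frac{\gamma^2\alpha}{8\kappa}-\frac{\gamma\alpha\rho}2\big)h}{\alpha+\lambda\sigma_J^2+\big(\frac{\gamma^2\alpha}{8\kappa}-\frac{\gamma\alpha\rho}2\big)h}\right)^{1/2}+o(m\Delta). \tag{14}$$

# 5 Conclusions

In the stationary Heston model, and in the sampling regimes above, estimation error acts on the leverage correlation as classical measurement error does. To the order that matters, it leaves the covariance with the return unchanged and adds its own variance to that of the volatility change. The reason is that a return over a very short window has a very small covariance with the spot variance. Once this is known, each estimator requires only the calculation of one number, $\tau$.

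# Appendix

## A Preliminary Results

We write $\|\cdot\|_p$ for the $L^p$ norm. All bounds are uniform in the time arguments.

### A.1 Two Covariance Identities

Solving (2) as a linear equation gives

$$\nu_u-\alpha=e^{-\kappa(u-s)}(\nu_s-\alpha)+\gamma\int_s^ue^{-\kappa(u-v)}\nu_v^{1/2}dW_v,\qquad s\le u.$$

Multiplying by $\nu_s-\alpha$ and taking expectations yields

$$\operatorname{Cov}(\nu_u,\nu_s)=\frac{\alpha\gamma^2}{2\kappa}e^{-\kappa|u-s|}=\frac{\alpha\gamma^2}{2\kappa}-\frac{\alpha\gamma^2}2\phi(|u-s|). \tag{15}$$

Taking $s=0$ instead, the Itô isometry gives, for predictable $H$ with $E\int H_v^2\nu_v\,dv<\infty$,

$$\operatorname{Cov}\Big(\nu_u,\int H\,dM\Big)=\gamma\rho\int_0^ue^{-\kappa(u-v)}E[H_v\nu_v]\,dv. \tag{16}$$

In particular,

$$\operatorname{Cov}(\nu_{t+u},M_{t+h}-M_t)=\alpha\gamma\rho\,\phi(u\vee0),\qquad u\le h. \tag{17}$$

### A.2 Moments of Short Returns

**Lemma 1.** *Let $Y=\int_{s-w}^sf\,dX$, where $w\le1$ and $f$ is deterministic and bounded by a fixed constant. Then, for each $p\ge2$,*

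$$\|Y\|_p=O(w^{1/2}),\qquad E[Y\nu_s]=O(w),\qquad E[Y^2\nu_s]=\beta\int_{s-w}^sf^2+O(w^{3/2}).$$

*Proof.* Let $N=\int_{s-w}^sf\,dM$. The Burkholder–Davis–Gundy and Minkowski inequalities give $\|N\|_p=O(w^{1/2})$ and $\|Y-N\|_p=O(w)$. This proves the first claim and, together with (16), the second.

By (15), $\|\nu_s-\nu_{s-w}\|_2=O(w^{1/2})$. Hölder's inequality therefore lets us replace $E[Y^2\nu_s]$ by $E[N^2\nu_{s-w}]$ at a cost of $O(w^{3/2})$. By the isometry, the latter equals $\int f(v)^2E[\nu_v\nu_{s-w}]\,dv$, and $E[\nu_v\nu_{s-w}]=\beta+O(w)$ by (15). ∎

## B Proofs of the Theorems

### B.1 Proof of Theorem 1 and Proposition 1

With $I=\int_t^{t+h}\nu_s\,ds$, we have $R=\mu h-I/2+(M_{t+h}-M_t)$. By (15), $\nu_t$ and $\nu_{t+h}$ have the same covariance with $I$, so $\operatorname{Cov}(S,I)=0$. Since $\int_0^h\phi=(h-\phi(h))/\kappa$, equations (15) and (17) also give

$$\operatorname{Var}(I)=\frac{\alpha\gamma^2}{\kappa^2}(h-\phi(h)),\qquad \operatorname{Cov}(I,M_{t+h}-M_t)=\frac{\alpha\gamma\rho}{\kappa}(h-\phi(h)).$$

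Hence

$$\begin{gathered}\operatorname{Var}(S)=\alpha\gamma^2\phi(h),\qquad \operatorname{Cov}(S,R)=\alpha\gamma\rho\,\phi(h),\\ \operatorname{Var}(R)=\alpha h+\alpha\Big(\frac{\gamma^2}{4\kappa^2}-\frac{\gamma\rho}\kappa\Big)(h-\phi(h)).\end{gathered} \tag{18}$$

This proves (6). Substituting $\phi(h)=h-\kappa h^2/2+O(h^3)$ gives (7). ∎

### B.2 Proof of Theorem 2 and Proposition 2

By (15),

$$\operatorname{Var}(D)=\alpha\gamma^2\int_0^\Delta\!\!\int_0^\Delta\big[\phi(h+u-s)-\phi(|u-s|)\big]\,du\,ds. \tag{19}$$

Next, $D=I-I'$, where $I'=\int_{t-\Delta}^{t+h-\Delta}\nu_s\,ds$ has the same variance as $I$. It follows that $\operatorname{Cov}(D,I)=\operatorname{Var}(D)/2$, and then (17) gives

$$\operatorname{Cov}(D,R)=\alpha\gamma\rho\int_{h-\Delta}^h\phi(u)\,du-\tfrac14\operatorname{Var}(D). \tag{20}$$

Evaluating these integrals of exponentials shows that $\operatorname{Cov}(D,R)$, $\operatorname{Var}(D)$ and $\operatorname{Var}(R)$ are $\alpha/(4\kappa^3)$ times $\gamma A_2$, $\gamma^2B_2^2$ and $C_2^2$, respectively. This proves (8).

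Now let $h\to0$. We have $|\phi''|\le\kappa$ and $\phi'=1+O(h)$ on $[0,h]$. Over the square in (19), $u-s$ averages to $0$ and $|u-s|$ to $\Delta/3$. Therefore

$$\begin{aligned}\operatorname{Var}(D)&=\alpha\gamma^2\Delta^2\big[\phi(h)-\Delta/3+O(\Delta^2)\big],\\ \operatorname{Cov}(D,R)&=\alpha\gamma\Delta\big[\rho(\phi(h)-\Delta/2)+O(h\Delta)\big].\end{aligned} \tag{21}$$

Substitute $\Delta=\phi(h)/m+O(h\Delta)$ inside the brackets and compare with (18). Since $F_m=(1-\frac1{2m})(1-\frac1{3m})^{-1/2}$, we obtain (9). ∎

### B.3 Proof of Theorem 3

When $m^2\Delta\to C_m$, both $h$ and $1/m$ are of exact order $\Delta^{1/2}$. By (18) and (21),

$$\operatorname{Var}(R)\asymp\Delta^{1/2},\qquad \operatorname{Var}(D)=\tfrac16\alpha\gamma^2\Delta^3\,(d_m+o(1))\asymp\Delta^{5/2}. \tag{22}$$

By "the two days" we mean $(t-\Delta,t]$ and $(t+h-\Delta,t+h]$. In the next lemma, the term $\eta$ is needed only for Theorem 4.

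**Lemma 2.** *Let $m^2\Delta\to C_m\in(0,\infty)$. Suppose that $\hat D=D+U+r$ and $U=2\int Y\,dM+\eta$, where $Y$ is predictable and vanishes outside the two days, $E\int Y_s^2\nu_s\,ds<\infty$, and $\eta$ is independent of $(X,\nu)$. If*

$$\sup_s|E[Y_s\nu_s]|=O(\Delta^2),\qquad \operatorname{Var}(U)=2\tau\Delta^3+o(\Delta^3),\qquad \|r\|_2=o(\Delta^{7/4}),$$

*then $\operatorname{Corr}(\hat D,R)=\Lambda_m(\tau)+o(h)$.*

*Proof.* By (16), $\operatorname{Cov}(U,\nu_u)=O(\Delta^3)$ uniformly in $u$. By the isometry,

$$\operatorname{Cov}(U,M_{t+h}-M_t)=2\int_t^{t+h}E[Y_s\nu_s]\,ds=O(\Delta^3).$$

Integrating over $u$ gives $\operatorname{Cov}(U,D)=O(\Delta^4)$ and $\operatorname{Cov}(U,R)=O(\Delta^3)$. The terms involving $r$ are bounded by the Cauchy–Schwarz inequality and (22). Thus

$$\operatorname{Cov}(\hat D,R)=\operatorname{Cov}(D,R)+o(\Delta^2),\qquad \operatorname{Var}(\hat D)=\operatorname{Var}(D)+2\tau\Delta^3+o(\Delta^3). \tag{23}$$

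By (22) again,

$$\frac{\operatorname{Cov}(\hat D,R)}{\sqrt{\operatorname{Var}(D)\operatorname{Var}(R)}}=\operatorname{Corr}(D,R)+o(h),\qquad \frac{\operatorname{Var}(\hat D)}{\operatorname{Var}(D)}=1+\frac{12\tau}{\alpha\gamma^2d_m}+o(h).$$

Proposition 2 completes the proof, since $\Delta=o(h)$. ∎

*Proof of Theorem 3.* Here $\delta\asymp\Delta^2$. On each of the two days, let $Y_s=X_s-X_{s_{i-1}}$ for $s\in(s_{i-1},s_i]$. Applying Itô's formula to each $x_i^2$ gives, with integrals taken over the day,

$$\hat V^{\rm RV}=V+2\int Y\,dM+2\int Y_sb_s\,ds. \tag{24}$$

Change the sign of $Y$ on the first day, and set $Y=0$ outside the two days. Then $\hat D^{\rm RV}=D+U+r$, with $U=2\int Y\,dM$ and $r=2\int Y_sb_s\,ds$. Lemma 1 supplies the three conditions of Lemma 2:

$$\begin{aligned}
E[Y_s\nu_s]&=O(\delta)=O(\Delta^2),\\
\operatorname{Var}(U)&=4\int E[Y_s^2\nu_s]\,ds=8n\Big(\frac{\beta\delta^2}2+O(\delta^{5/2})\Big)=\frac{4\beta}C\Delta^3+o(\Delta^3),\\
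\|r\|_2&\le4\Delta\sup_s\|Y_s\|_4\|b_s\|_4=O(\Delta\delta^{1/2})=O(\Delta^2).
\end{aligned}$$

So $\tau=2\beta/C$, which is (10). The main term tends to $\rho$, and the multiplicative form follows when $\rho\ne0$. ∎

*Remark.* Suppose that $\rho=0$. Given $\nu$, the $x_i$ are independent $\mathcal N(\mu\delta-v_i/2,\,v_i)$ variables, where $v_i=\int_{s_{i-1}}^{s_i}\nu_s\,ds$. Hence both $\|E[\hat D^{\rm RV}\mid\nu]-D\|_2$ and $E\operatorname{Cov}(\hat D^{\rm RV},R\mid\nu)$ are $O(n\delta^2)=O(\Delta^3)$. By (20), $\operatorname{Cov}(\hat D^{\rm RV},R)=-\frac14\operatorname{Var}(D)+O(\Delta^3)$. By (22) this is negative for small $\Delta$, although $\rho_m=0$.

### B.4 Proof of Theorem 4

#### B.4.1 Quadratic estimators

On a given day, collect the efficient returns in $x\in\mathbb R^n$ and the noise in $\epsilon=(\epsilon_{s_0},\dots,\epsilon_{s_n})^\top$. The observed returns are $z=x+\nabla\epsilon$, where $\nabla$ is the $n\times(n+1)$ differencing matrix. Both estimators have the form $\hat V=z^\top Qz$, with $Q$ deterministic and symmetric. Put $P=Q\nabla$ and $T=\nabla^\top Q\nabla$, and let $|\cdot|$ denote the Frobenius norm of a matrix.

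**Lemma 3.** *Let $m^2\Delta\to C_m\in(0,\infty)$ and $\sigma_\epsilon^2/\Delta\to C_\epsilon$. Suppose that the entries of $Q$ are uniformly bounded and vanish for $|i-j|\ge\ell$, that*

$$\ell\delta=O(\Delta^2),\quad \delta\sum_i|Q_{ii}-1|=O(\Delta^2),\quad \max_i\sum_jP_{ij}^2=O(\Delta),\quad \sum_iT_{ii}^2=o(\Delta), \tag{25}$$

*and that*

$$\Delta^{-3}\big(2\beta\delta^2|Q|^2+4\alpha\sigma_\epsilon^2\delta|P|^2+2\sigma_\epsilon^4|T|^2\big)\to\tau. \tag{26}$$

*Then (12) and (13) hold.*

*Proof.* The noise is independent of $(\nu_0,B,W)$, so we may include all of it in the initial $\sigma$-field. Stochastic integrals against $M$ are then uncorrelated with every square integrable function of the noise. For $s\in(s_{i-1},s_i]$, let

$$Y_s=\Big[\sum_{j<i}Q_{ij}x_j+Q_{ii}(X_s-X_{s_{i-1}})\Big]+(P\epsilon)_i.$$

In place of (24), Itô's formula gives

$$\hat V=V+\Big\{2\int Y\,dM+\epsilon^\top T\epsilon\Big\}+\Big\{2\int Y_sb_s\,ds+\sum_i(Q_{ii}-1)\int_{s_{i-1}}^{s_i}\nu_s\,ds\Big\}.$$

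Let $U$, $\eta$ and $r$ be the differences between the two days of, respectively, the first brace, $\epsilon^\top T\epsilon$, and the second brace.

Lemma 1 applies to the square bracket in $Y_s$, with $w\le\ell\delta=O(\Delta^2)$. The term $(P\epsilon)_i$ is centered and independent of $(X,\nu)$, with variance $\sigma_\epsilon^2\sum_jP_{ij}^2=O(\Delta^2)$. Therefore $E[Y_s\nu_s]=O(\Delta^2)$ and $\|Y_sb_s\|_2=O(\Delta)$, so that $\|r\|_2=O(\Delta^2)$. Moreover, on each day,

$$\begin{aligned}
\operatorname{Var}\Big(2\int Y\,dM\Big)&=2\beta\delta^2|Q|^2+4\alpha\sigma_\epsilon^2\delta|P|^2+O(\Delta^4),\\
\operatorname{Var}(\epsilon^\top T\epsilon)&=2\sigma_\epsilon^4|T|^2+(E\epsilon_t^4-3\sigma_\epsilon^4)\sum_iT_{ii}^2=2\sigma_\epsilon^4|T|^2+o(\Delta^3).
\end{aligned}$$

For $m\ge2$ the two days share no noise variable, so the four terms making up $U$ are uncorrelated. Hence $\operatorname{Var}(U)=2\tau\Delta^3+o(\Delta^3)$, and Lemma 2 gives (12).

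Finally, $Z_{t+h}-Z_t=R+\xi$, where $\xi=\epsilon_{t+h}-\epsilon_t$. Only $\eta$ and $r$ can be correlated with $\xi$, and

$$\operatorname{Cov}(\hat D,\xi)=2T_{nn}E\epsilon_t^3+O(\Delta^2\sigma_\epsilon)=o(\Delta^2).$$

This is absorbed in the remainder of (23). On the other hand,

$$\frac{\operatorname{Var}(R+\xi)}{\operatorname{Var}(R)}=1+\frac{2\sigma_\epsilon^2}{\operatorname{Var}(R)}=1+\frac{2C_\epsilon}{\alpha m}+o(h),$$

which gives (13). ∎

#### B.4.2 Pre-averaging

Here $\ell=k\asymp\Delta^{-1}$, $n\asymp\Delta^{-2}$ and $\delta\asymp\Delta^3$. We have

$$Q_{ij}=\frac{12}{\theta\sqrt n}\sum_{l=0}^{n-k+1}g\Big(\frac{i-l}k\Big)g\Big(\frac{j-l}k\Big)-\frac6{\theta^2n}1_{\{i=j\}}.$$

The last term changes at most three entries in each row of $Q$, $P$ and $T$, each by $O(k^{-2})$. This affects none of the conclusions below, so we omit it.

The sum vanishes when $i$ or $j$ equals $0$ or $n+1$. Each multiplication by $\nabla$ therefore replaces one factor $g$ by minus its increment over a step $1/k$. It follows that the entries of $Q$, $kP$ and $k^2T$ are bounded and vanish for $|i-j|\ge k$. In the rows $k\le i\le n-k$ they are complete Riemann sums of functions of bounded variation. Up to $O(1/k)$, they equal $G(y)$, $-G'(y)$ and $-G''(y)$, where $y=(j-i)/k$ and

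$$G(y)=12\int g(v)g(v+y)\,dv=\begin{cases}1-6y^2+6|y|^3,&|y|\le1/2,\\ 2(1-|y|)^3,&1/2\le|y|\le1.\end{cases}$$

This is the Parzen kernel. Since $G(0)=1$, the four quantities in (25) are $O(k\delta)$, $O(\delta(n/k+k))$, $O(1/k)$ and $O(n/k^4)$, as required. The integrals of $G^2$, $(G')^2$ and $(G'')^2$ over $[-1,1]$ are $151/280$, $3$ and $48$. Hence

$$|Q|^2\sim\frac{151}{280}nk,\qquad |P|^2\sim\frac{3n}k,\qquad |T|^2\sim\frac{48n}{k^3},$$

and (26) holds with the value of $\tau$ in (a).

#### B.4.3 Two scales

Here $\ell=L\asymp\Delta^{-2}$, $n\asymp\Delta^{-3}$ and $\delta\asymp\Delta^4$. Let $c=(n-L+1)/(nL)\sim1/L$, and let $u_l$ be the indicator vector of $\{l+1,\dots,l+L\}$. Then

$$Q=\frac1L\sum_{l=0}^{n-L}u_lu_l^\top-c\,\mathrm{Id},\qquad \nabla^\top u_l=e_{l+L}-e_l,$$

where $e_0,\dots,e_n$ are the coordinate vectors. We read off the following.

- The entries of $Q$ are bounded, and equal $(1-|i-j|/L)_+-c1_{\{i=j\}}$ in the rows $L\le i\le n-L$. Thus $|Q|^2\sim2nL/3$ and $\sum_i|Q_{ii}-1|=O(n/L+L)$.
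- Each row of $P$ has $O(L)$ nonzero entries, each $O(1/L)$. Thus $\max_i\sum_jP_{ij}^2=O(1/L)$ and $\sigma_\epsilon^2\delta|P|^2=O(\Delta^4)$.
- The diagonal of $T$ equals $2/L-2c=O(1/n)$ for $L\le i\le n-L$, and is $O(1/L)$ elsewhere. Off the diagonal, $T$ has $2(n-L+1)$ entries $-1/L$ and $2n$ entries $c$. Thus $\sum_iT_{ii}^2=O(1/L)$ and $|T|^2\sim4n/L^2$.

So (25) holds, and (26) holds with the value of $\tau$ in (b). ∎

### B.5 Proof of Theorem 5

Let $\zeta=a\delta^\varpi$, and let $N$ count the jumps on a given day. On a sampling interval without jumps, the truncated squared return differs from $x_i^2$ by $x_i^21_{\{|x_i|>\zeta\}}$. On any other interval, it differs by at most $\max(\zeta^2,x_i^2)$. With $\hat V^{\rm RV}$ computed from the continuous part, we thus have, for every $p>0$,

$$|\hat V^{\rm TR}-\hat V^{\rm RV}|\le\zeta^2N+\sum_ix_i^21_{\{|x_i|>\zeta\}}\le\zeta^2N+\zeta^{-p}\sum_i|x_i|^{p+2}.$$

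By Lemma 1, the $L^2$ norm of the right side is $O(\Delta^{4\varpi+1/2}+\Delta\,\delta^{p(1/2-\varpi)})$. For large $p$ this is $o(\Delta^{7/4})$, because $5/16<\varpi<1/2$. The difference can therefore be placed in $r$, and Lemma 2 applies with the same $U$ and $\tau$ as for RV.

The jump part $K$ of the return is independent of $(D,U,R)$ and has variance $\lambda\sigma_J^2h$. Hence $\operatorname{Cov}(\hat D^{\rm TR},K)=\operatorname{Cov}(r,K)=o(\Delta^2)$, which is absorbed in (23). Up to $o(h)$, replacing $R$ by $R+K$ therefore multiplies the correlation by

$$\left(\frac{\operatorname{Var}(R)}{\operatorname{Var}(R)+\lambda\sigma_J^2h}\right)^{1/2}.$$

By (18), $\operatorname{Var}(R)/h=\alpha+\big(\frac{\gamma^2\alpha}{8\kappa}-\frac{\gamma\alpha\rho}2\big)h+O(h^2)$, and (14) follows. ∎
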